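\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the Kawarabayashi--Schwartzman\\ Distributed Approximation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawarabayashi and Schwartzman gave fast CONGEST approximation algorithms for Max $k$-Cut, max-agree correlation clustering, Max-DiCut and Max 2-SAT, where weights are nonnegative and the variables of each constraint sit on adjacent nodes. Their proof simulates sequential algorithms, and for the last two problems it imports three analyses of ``double greedy'' type.

We give a short, self-contained proof of all these bounds. The inequality $ab\le(\frac{a+b}{2})^2$ yields a concave quadratic lower bound on the expected value of a random directed cut or truth assignment. The nodes approximately maximize it by the Frank--Wolfe iteration, sending one bit per round. This one argument replaces the three sequential analyses and the random coloring. We also shorten the analysis of the defective coloring used for derandomization.

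For the four problems we obtain the ratios $1-1/k-\eps$, $1/2-\eps$, $1/2-\eps$ and $3/4-\eps$, respectively, in expectation in $O(\eps^{-1})$ rounds and deterministically in $O(\eps^{-2}+\log^* n)$ rounds. For Max-DiCut and Max 2-SAT the deterministic statement is stronger than the original.
\end{abstract}

\section{Introduction}

A common way to obtain a distributed approximation algorithm is to take a sequential greedy algorithm and run it one color class at a time. Kawarabayashi and Schwartzman~\cite{KS18} showed that for several basic problems the coloring need not be legal, since a small fraction of the edge weight can be given up. Their main result, summarized in Table~\ref{tab:results}, is a set of five algorithms whose running times do not depend on the degrees of the graph.

A simulation inherits its approximation ratio, so a complete proof must also analyze the simulated algorithm. Here this means the deterministic and the randomized double greedy algorithms of Buchbinder et al.~\cite{BFNS15}, and the Max-SAT algorithm of Poloczek et al.~\cite{PSWZ17}. These algorithms must decide each variable irrevocably on its first visit. Their analyses follow a hybrid of the optimum and the partial solution, and charge its losses to a second quantity.

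A distributed algorithm has no such restriction: every node may revise its decision in every round. Does this freedom allow an easier proof? We show that it does. The approximation ratios can be read off a three-line table, and the running time follows from a one-line recurrence.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}llccc@{}}
\toprule
Weighted problem & Type & Rounds & Ratio in \cite{KS18} & Ratio here\\
\midrule
Correlation clustering (max-agree) & det. & $O(\eps^{-2}+\log^* n)$ & $1/2-\eps$ & $1/2-\eps$\\
Max $k$-Cut & det. & $O(\eps^{-2}+\log^* n)$ & $1-1/k-\eps$ & $1-1/k-\eps$\\
Max-DiCut & det. & $O(\eps^{-2}+\log^* n)$ & $1/3-\eps$ & $1/2-\eps$\\
Max-DiCut & rand. & $O(\eps^{-1})$ & $1/2-\eps$ & $1/2-\eps$\\
Max 2-SAT & rand. & $O(\eps^{-1})$ & $3/4-\eps$ & $3/4-\eps$\\
Max 2-SAT & det. & $O(\eps^{-2}+\log^* n)$ & -- & $3/4-\eps$\\
\bottomrule
\end{tabular}
\caption{Results in the CONGEST model, for nonnegative weights and constraints on adjacent nodes. Randomized ratios hold in expectation. Every row follows from Theorem~\ref{thm:main}.}
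\label{tab:results}
\end{table}

\subsection{Tools and results}

We first give every node a probability distribution, such that independent sampling yields a good solution in expectation. The randomized algorithms then sample. The deterministic ones apply the method of conditional expectations along a defective coloring.

For Max $k$-Cut and correlation clustering the uniform distribution suffices. Our main contribution is the choice of distributions for Max-DiCut and Max 2-SAT (Section~\ref{sec:concave}). In both problems, a constraint on two variables holds with a probability of the form ``affine function minus $ab$''. Replacing $ab$ by $(\frac{a+b}{2})^2$ makes the objective concave and can only decrease it. The resulting function is still large at an optimal solution moved halfway to the center of the cube. Hence it is enough to maximize a concave quadratic over the cube. All nodes can do this at once, with no ordering, no coloring and no deletion of edges.

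The derandomization (Section~\ref{sec:derand}) is the argument of~\cite{KS18}, written directly for constraints on two variables. The coloring (Appendix~\ref{sec:color}) uses the same one-round step as~\cite{Kuhn09,KS18}. We run that step along an explicit tower of twos, which removes the induction on iterated logarithms. For Max $k$-Cut and correlation clustering, this shorter bookkeeping is our only gain.

The proof of Theorem~\ref{thm:main} uses no outside result beyond basic facts about finite fields. The paper~\cite{KS18} also develops a general framework of orderless-local algorithms and local utility functions. We do not need that framework, and we do not reprove its statements.

\subsection{Previous research}

\noindent\textbf{Greedy algorithms:}
Censor-Hillel, Levy and Shachnai~\cite{CLS17} distributed the double greedy algorithms for Max-DiCut using a legal coloring, and~\cite{KS18} removed the dependence on the degree. Recent streaming algorithms for Max-DiCut~\cite{SSSV25,ABFS25} still build on a fractional double greedy algorithm run over a random coloring. For Max-SAT, the simplest greedy analysis we know is that of Poloczek, Williamson and van Zuylen~\cite{PWZ13}, which is the hybrid argument described above.

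\smallskip\noindent\textbf{Relaxations:}
The ingredients of Section~\ref{sec:concave} are classical. Goemans and Williamson~\cite{GW94} applied the arithmetic--geometric mean inequality to clauses in order to analyze LP rounding. The map $y\mapsto 1/4+y/2$ is a known LP rounding rule for Max-SAT and Max-DiCut~\cite{GW94,Trevisan98}. Saxena et al.~\cite{SSSV25} suggest solving the Max-DiCut LP with a general local LP solver. We instead optimize the bound given by the inequality itself, so no LP appears.

The iteration is due to Frank and Wolfe~\cite{FW56}, and our step size and convergence proof are the standard ones, as in~\cite{Jaggi13}. A different convex quadratic relaxation is used for inference in graphical models~\cite{RL06}, where it has also been solved by Frank--Wolfe~\cite{LP18}. Du~\cite{Du26} obtains a sequential ratio of $1/2$ for a class of quadratics that includes directed cuts, using concave \emph{upper} bounds and a recovery map. We are not aware of an earlier derivation of the bounds of~\cite{KS18} from a concave lower bound.

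\smallskip\noindent\textbf{Coloring and rounding:}
Color reduction by polynomials goes back to Linial~\cite{Linial92}. Kuhn~\cite{Kuhn09} adapted it to defective coloring, and~\cite{KS18} added weights. Ghaffari and Kuhn~\cite{GK21} and Faour et al.~\cite{FGGKR23} built general rounding methods on such colorings. They also reduce the number of colors from $O(\eps^{-2})$ to $O(\eps^{-1})$ when only the total monochromatic weight matters. This takes an extra phase, which is not needed to match~\cite{KS18}.

\section{Preliminaries}

\noindent\textbf{The model:}
The network is a graph $G=(V,E)$ on $n$ nodes with distinct identifiers in $[N]$, where $N=n^{O(1)}$ is known to all nodes. In each round of the CONGEST model, a node may send $O(\log n)$ bits to each neighbor.

\smallskip\noindent\textbf{The problems:}
Each node $v$ must output a value $X_v$ from a finite set $A$. The input is a collection of constraints $C$ with weights $w(C)\ge0$ and total weight $W$. As in~\cite{KS18}, a constraint involves one node or two adjacent nodes, and these nodes know it and its weight. We maximize the weight $f(X)$ of the satisfied constraints, and denote the optimum by $\OPT$. Each problem has a target ratio $\rho$.
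\begin{itemize}
\item \emph{Max $k$-Cut} ($k\ge2$, $\rho=1-1/k$). Here $A=[k]$, and an edge $uv$ requires $X_u\ne X_v$. We may assume $k\le N$, as otherwise the identifiers cut every edge.
\item \emph{Max-agree correlation clustering} ($\rho=1/2$). A positive edge requires $X_u=X_v$, and a negative edge requires $X_u\ne X_v$. The optimum may use any number of clusters, but we use only $A=\{0,1\}$.
\item \emph{Max-DiCut} ($\rho=1/2$). Here $A=\{0,1\}$, and an arc $u\to v$ requires $X_u=1$ and $X_v=0$.
\item \emph{Max 2-SAT} ($\rho=3/4$). Here $A=\{0,1\}$, and the constraints are clauses with one or two literals. We merge repeated literals and ignore tautologies, which can only improve the ratio. Thus two literals of a clause belong to distinct variables.
\end{itemize}
A uniformly random assignment satisfies each constraint with probability at least $1/4$, so
\begin{equation}\label{eq:opt}
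W/4\le\OPT\le W.
\end{equation}

\noindent\textbf{Fractional assignments:}
A \emph{fractional assignment} $x$ gives each node $v$ a distribution $x_v$ on $A$. We write $F(x)$ for the expectation of $f(X)$ when the values $X_v\sim x_v$ are independent. If $A=\{0,1\}$, we identify $x_v$ with $\Pr[X_v=1]$, so that $x\in[0,1]^V$. We say that $x$ is \emph{locally known} if every node knows its own distribution and those of its neighbors.

\smallskip\noindent\textbf{Graph coloring:}
Given nonnegative edge weights, let $w(v)$ be the total weight of the edges at $v$. A coloring is \emph{$\delta$-defective} if the monochromatic edges at each node $v$ weigh at most $\delta w(v)$. Summing over $v$ shows that the monochromatic edges then carry at most a $\delta$-fraction of the total edge weight. The following statement is from~\cite{Kuhn09,KS18}; Appendix~\ref{sec:color} proves it in full.

\begin{theorem}\label{thm:color}
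For nonnegative edge weights and $\delta\in(0,1]$, there is a deterministic CONGEST algorithm that finds a $\delta$-defective coloring with $O(\delta^{-2})$ colors in $O(\log^* n)$ rounds.
\end{theorem}

\section{Algorithms from fractional assignments}

We first show that a good fractional assignment is all we need, and then show how to find one.

\subsection{Distributed derandomization}\label{sec:derand}

\begin{lemma}\label{lem:round}
Given a locally known fractional assignment $x$ and $\delta\in(0,1]$, an assignment $X$ with $f(X)\ge F(x)-\delta W$ can be found deterministically in $O(\delta^{-2}+\log^* n)$ CONGEST rounds.
\end{lemma}

\begin{proof}
Give each edge the total weight of the constraints that involve both its ends, and apply Theorem~\ref{thm:color}. Discard the constraints on monochromatic edges. Let $F'$ be the expected satisfied weight of the remaining constraints, so that $F'(x)\ge F(x)-\delta W$.

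Now process one color per round. Each node of the current color fixes its variable to a value that maximizes the expected satisfied weight of its remaining constraints, given the current distributions of its neighbors. It sends this value to its neighbors, and its distribution becomes the point mass on that value.

The best value is at least as good as a random one, so the expected satisfied weight at this node does not decrease. No remaining constraint involves two nodes of one color, so the simultaneous changes add up and $F'$ does not decrease. The final assignment therefore satisfies $f(X)\ge F'(X)\ge F'(x)$.
\end{proof}

\subsection{Concave maximization}\label{sec:concave}

In this section the problem is Max-DiCut or Max 2-SAT. For an arc $u\to v$, let $a=x_u$ and $b=x_v$. For a clause, let $a$ and $b$ (only $a$, for a unit clause) be the probabilities that its literals are false. Define $h_C(x)$ by the third column of the following table, and set
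\[
H(x)=\sum_C w(C)\,h_C(x).
\]
For the analysis, fix an optimal assignment $X^*$ and let $z_v=1/4+X^*_v/2$. At the point $z$ we have $a,b\in\{1/4,3/4\}$, and the last two columns list all the resulting values.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lcccc@{}}
\toprule
& & & \multicolumn{2}{c}{$h_C(z)$ when $X^*$}\\
Constraint $C$ & $\Pr[C\text{ holds}]$ & $h_C(x)$ & satisfies $C$ & violates $C$\\
\midrule
arc & $a-ab$ & $a-(\frac{a+b}{2})^2$ & $1/2$ & $0$ or $3/16$\\
clause with two literals & $1-ab$ & $1-(\frac{a+b}{2})^2$ & $3/4$ or $15/16$ & $7/16$\\
unit clause & $1-a$ & $1-a$ & $3/4$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:lower}
We have $F(x)\ge H(x)$ for all $x\in[0,1]^V$, and $H(z)\ge\rho\,\OPT$.
\end{lemma}

\begin{proof}
The first claim follows from $ab\le(\frac{a+b}{2})^2$. For the second, the table shows that $h_C(z)\ge\rho$ if $X^*$ satisfies $C$, and $h_C(z)\ge0$ otherwise.
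\end{proof}

It remains to find a point at which $H$ is almost as large as at $z$. In Algorithm~\ref{alg:fw}, every node repeatedly moves towards $0$ or $1$ according to the sign of its partial derivative. For example, in Max-DiCut, node $v$ moves towards $1$ exactly when its outgoing weight exceeds the sum of $w(C)(x_u+x_v)/2$ over all arcs $C$ at $v$, where $u$ is the other end of $C$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\texttt{FrankWolfe}$(T)$, code for node $v$}
\label{alg:fw}
$x_u\gets0$ for $u=v$ and for every neighbor $u$\;
\For{$t=0,\dots,T-1$}{
  $s_v\gets1$ if $\frac{\partial H}{\partial x_v}(x)>0$, and $s_v\gets0$ otherwise\;
  Send $s_v$ to all neighbors and receive their bits\;
  $x_u\gets x_u+\frac{2}{t+2}(s_u-x_u)$ for $u=v$ and for every neighbor $u$\;
}
\end{algorithm}

The derivative at $v$ depends only on the constraints that involve $v$, so $v$ can evaluate it. Each node tracks its neighbors' values exactly from the bits it receives. No weights or fractions are ever sent.

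\begin{lemma}\label{lem:fw}
For Max-DiCut and Max 2-SAT, and any integer $T\ge1$, Algorithm~\ref{alg:fw} uses $T$ rounds of one-bit messages and computes a locally known $x\in[0,1]^V$ with
\[
F(x)\ge\rho\,\OPT-\frac{4W}{T+2}.
\]
\end{lemma}

\begin{proof}
Each update is a convex combination, so $x$ stays in the cube. The function $H$ is an affine function minus $\sum_C w(C)\,m_C^2$, where the sum is over the constraints on two variables, and $m_C=\frac{a+b}{2}$ is affine with values in $[0,1]$. Expanding the squares gives, for $x,y\in[0,1]^V$,
\begin{equation}\label{eq:taylor}
H\bigl(x+\gamma(y-x)\bigr)=H(x)+\gamma\,\nabla H(x)\cdot(y-x)-\gamma^2Q,
\end{equation}
where $Q=\sum_C w(C)\,(m_C(y)-m_C(x))^2$ lies in $[0,W]$.

Let $x$ be the point after $t$ rounds, and let $g_t=H(z)-H(x)$. The next vector of bits $s$ maximizes $y\mapsto\nabla H(x)\cdot y$ over the cube. Together with \eqref{eq:taylor} for $y=z$ and $\gamma=1$, this gives
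\[
\nabla H(x)\cdot(s-x)\ \ge\ \nabla H(x)\cdot(z-x)\ \ge\ g_t .
\]
Now \eqref{eq:taylor} for $y=s$ and $\gamma=\frac{2}{t+2}$ yields
\[
g_{t+1}\le\frac{t}{t+2}\,g_t+\frac{4W}{(t+2)^2}.
\]
In particular $g_1\le W\le\frac{4W}{3}$. If $g_t\le\frac{4W}{t+2}$, then $g_{t+1}\le\frac{4W(t+1)}{(t+2)^2}\le\frac{4W}{t+3}$. Hence $g_T\le\frac{4W}{T+2}$, and by Lemma~\ref{lem:lower} the final point satisfies $F(x)\ge H(z)-g_T\ge\rho\,\OPT-\frac{4W}{T+2}$.
\end{proof}

\subsection{Fast approximations for cuts, clauses and clustering}

We can now prove the main theorem, which contains every row of Table~\ref{tab:results}.

\begin{theorem}\label{thm:main}
Consider Max $k$-Cut, max-agree correlation clustering, Max-DiCut or Max 2-SAT on an arbitrary graph, with nonnegative weights and with each constraint on one node or two adjacent nodes. Let $\rho$ be $1-1/k$, $1/2$, $1/2$ or $3/4$, respectively. For every $\eps\in(0,1)$, the problem has the following algorithms in the CONGEST model:
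\begin{enumerate}
\item[(a)] a randomized expected $(\rho-\eps)$-approximation that takes $O(\eps^{-1})$ rounds;
\item[(b)] a deterministic $(\rho-\eps)$-approximation that takes $O(\eps^{-2}+\log^* n)$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=\eps/8$. We first obtain a locally known $x$ with $F(x)\ge\rho\,\OPT-\delta W$. For Max $k$-Cut and correlation clustering, the uniform distributions give $F(x)=\rho W\ge\rho\,\OPT$ without communication. For Max-DiCut and Max 2-SAT, use Lemma~\ref{lem:fw} with $T=\lceil4/\delta\rceil$.

For (a), every node samples $X_v\sim x_v$ independently. For (b), apply Lemma~\ref{lem:round}. In both cases the (expected) value is at least $\rho\,\OPT-2\delta W$, which is at least $(\rho-\eps)\,\OPT$ by~\eqref{eq:opt}.
\end{proof}

\appendix
\section{Kuhn's algorithm along a tower of twos}\label{sec:color}

We begin with the one-round step of~\cite{Kuhn09,KS18}.

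\begin{lemma}\label{lem:step}
Let $q\ge2$ be a power of two and let $d\ge1$ be an integer. In one round, in which the nodes exchange their colors, a coloring with at most $q^d$ colors can be replaced by one with $q^2$ colors, such that at each node $v$ the edges that turn from bichromatic to monochromatic weigh at most $(d/q)\,w(v)$.
\end{lemma}

\begin{proof}
Identify the old colors with distinct polynomials of degree less than $d$ over $\mathbb F_q$, and let $P_v$ be the polynomial of $v$. For $\alpha\in\mathbb F_q$, let $c_v(\alpha)$ be the weight of the edges $uv$ with $P_u\ne P_v$ and $P_u(\alpha)=P_v(\alpha)$. Distinct polynomials agree at fewer than $d$ points, so $\sum_\alpha c_v(\alpha)\le d\,w(v)$. Node $v$ can thus pick $\alpha_v$ with $c_v(\alpha_v)\le(d/q)\,w(v)$, and it takes the new color $(\alpha_v,P_v(\alpha_v))$. If an edge $uv$ turns monochromatic, then $\alpha_u=\alpha_v$ and $P_u(\alpha_v)=P_v(\alpha_v)$, so the edge is counted in $c_v(\alpha_v)$.
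\end{proof}

We call $d/q$ the \emph{cost} of the step.

\begin{proof}[Proof of Theorem~\ref{thm:color}]
Let $b_0$ be the least power of two that is at least $6/\delta$. We find a coloring with $b_0^2=O(\delta^{-2})$ colors. If $N\le b_0^2$, the identifiers will do. Otherwise put $b_{i+1}=2^{b_i}$, and let $L\le\log^* N$ be the least index with $b_L^4\ge N$. The identifiers form a legal coloring with at most $b_L^4$ colors.

For $i=L-1,\dots,0$, apply Lemma~\ref{lem:step} with $q=b_i^2$ and $d=b_i$. Since
\[
b_{i+1}^4=16^{b_i}\le(b_i^2)^{b_i},
\]
this reduces $b_{i+1}^4$ colors to $b_i^4$ colors, at cost $1/b_i$. One more step, with $q=b_0$ and $d=4$, reduces $b_0^4$ colors to $b_0^2$ colors, at cost $4/b_0$.

An edge that is monochromatic at the end turned monochromatic in some step. As $b_{i+1}\ge2b_i$, the costs sum to at most $2/b_0+4/b_0\le\delta$, so the final coloring is $\delta$-defective. There are $L+1$ steps. Every new palette has fewer than $N$ colors, so all messages have $O(\log n)$ bits.
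\end{proof}

\end{document}
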